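# Connected Patterns Determine the Sample Size of the Factorized Distribution Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Factorized Distribution Algorithm (FDA) optimizes an additively decomposed function (ADF) by repeatedly fitting a factorization to selected points. Under the running intersection property, FDA with Boltzmann selection is exact for infinite samples. We ask which feature of the factorization decides how large a finite sample must be. Up to polynomial factors, the answer is the number $\Lambda$ of patterns with connected support in the interaction graph. For binary variables this is the number of connected vertex sets. With $\Lambda$ times a polynomial number of samples, FDA with geometric cooling optimizes every integer ADF in polynomially many generations. For every sample size between a polynomial and $\Lambda$ divided by a polynomial, it fails on some ADF. Adaptive cooling does not help as long as selection keeps enough different points. Thus the sample size is polynomial for all binary chains, but exponential for ternary chains, binary stars and chains of overlapping triples.

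**Keywords**

Estimation of distribution algorithms, Boltzmann selection, running intersection property, sample complexity, connected sets, martingales

## 1 Introduction

FDA is due to Mühlenbein et al. (1999). They proved convergence to the optima for infinite samples if the factorization has the running intersection property (RIP). The usual measure of the cost of such a factorization is the size of its largest clique (Gao and Culberson, 2005; Santana, 2017). With bounded cliques, one fixed distribution can be estimated from polynomially many points (Dasgupta, 1997).

FDA, however, estimates each distribution from the preceding estimate. A configuration which is too rare to be sampled disappears, even if it is needed later. Mühlenbein (2009, Theorem 10) states that a polynomial sample is nevertheless sufficient for every RIP factorization with bounded cliques. This is the closest earlier work. We will see that the statement does not hold.

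This raises a question which seems not to have been asked. *For which factorizations does a polynomial sample suffice for all fitness functions, and what is needed for the others?* We give upper and lower bounds which match up to polynomial factors, for every RIP factorization with bounded cliques.

Rigorous results for finite samples mostly concern univariate algorithms (Krejca and Witt, 2018). Lehre and Nguyen (2019) and Doerr and Krejca (2023) prove limitations of univariate models and study a bivariate algorithm experimentally. Wright and Pulavarty (2005) reconstruct the function by probing, which avoids repeated estimation. Yu et al. (2025) prove that optima are PAC learnable under assumptions on epistasis. Our upper bound concerns FDA itself and assumes nothing about the shape of the sub-functions.

Section 2 introduces $\Lambda$ and relates it to the Boltzmann distribution. Section 3 states the two main theorems, and section 4 evaluates them for common structures. Their proofs occupy the appendices.

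## 2 Connected patterns and infinite samples

The search space is $\mathbb Z_q^n$ with $n,q\ge2$. For a function $\nu\ge0$ and a set $S$ of variables, $\nu(y_S)$ is the sum of $\nu(x)$ over all $x$ with $x_S=y_S$. In particular, $\nu(y_\emptyset)$ is the total mass.

### 2.1 Exact factorizations and FDA

**Definition 1** *Let the scopes $S_1,\dots,S_m$ cover the variables and have at most $k$ elements each. Put $C_j=S_j\cap\bigcup_{i<j}S_i$ and $B_j=S_j\setminus C_j$. We assume $B_j\ne\emptyset$, so that $m\le n$. We also assume the RIP: for $j\ge2$, the separator $C_j$ lies in an earlier scope.*

*An ADF is a sum of real functions of the $x_{S_j}$. A function is factorized if it is a product of nonnegative functions of the $x_{S_j}$. The interaction graph $G$ joins two variables if they share a scope.*

We treat $q$ and $k$ as constants. For a distribution $p$ let

$$\operatorname{fit}(p)(x)=\prod_{j=1}^m\frac{p(x_{S_j})}{p(x_{C_j})},\tag{1}$$

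with value zero if a numerator vanishes. We use the following standard facts (Lauritzen, 1996).

- The scopes form a *junction tree*, in which the scopes containing a given variable form a subtree. Any scope can be made the root $S_1$ without changing (1). A residual $B_j$ may then become empty.
- $\operatorname{fit}(p)$ is a factorized distribution with the same scope marginals as $p$.
- If $p$ is factorized, then $\operatorname{fit}(p)=p$, and given $x_{C_j}$ the block $x_{B_j}$ is independent of the earlier variables.

**FDA**

- **STEP 0:** Let $p_0$ be uniform and $t=0$.
- **STEP 1:** Draw a sample $X^1,\dots,X^N$ independently from $p_t$.
- **STEP 2:** Select $N$ members with replacement, with probabilities proportional to $e^{\Delta\beta_t f(X^i)}$. Call their empirical distribution $\hat p_t$.
- **STEP 3:** Put $p_{t+1}=\operatorname{fit}(\hat p_t)$, increase $t$, and return to STEP 1.

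This is the process analyzed in the appendix of Mühlenbein (2009). It has no mutation and no elitism. The numbers $\Delta\beta_t\ge0$ form the *schedule*, and $\beta_t=\sum_{u<t}\Delta\beta_u$. For an infinite sample we would have $p_t=\pi_{\beta_t}$, where $\pi_\beta\propto e^{\beta f}$ is the Boltzmann distribution.

### 2.2 An amplification theorem

**Definition 2** *A vector $z\in\mathbb Z_q^n$ is a connected pattern if its support $\{i:z_i\ne0\}$ is empty or connected in $G$. Let $\mathcal Z$ be the set of connected patterns, and $\mathcal Z_Q$ the set of those which vanish on $Q$. Put*

$$\Lambda=|\mathcal Z|=1+\sum_{U\ne\emptyset\text{ connected}}(q-1)^{|U|}.$$

Connected sets also govern the running time of some exact algorithms (Björklund et al., 2012). They enter here through the exchange of a component on which two points disagree. This device is known from statistical physics (van den Berg, 1993; Houdayer, 2001) and from partition crossover (Tinós et al., 2015).

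**Lemma 1** *Let $\nu$ be factorized and $\nu(y)>0$. For every scope $S$ and every set $Q$ of variables,*

$$\frac{\nu(y_Q)}{\nu(y_S)}\le\sum_{z\in\mathcal Z_Q}\frac{\nu(y+z)}{\nu(y)}.$$

**Proof:** Let $x_Q=y_Q$. Every scope is a clique, so it meets at most one component of $\{i:x_i\ne y_i\}$. Let $z$ equal $x-y$ on the component which meets $S$, if there is one, and zero elsewhere. Then $z\in\mathcal Z_Q$, and $x-z$ agrees with $y$ on $S$.

On every scope, the pair $(x-z,\,y+z)$ equals $(x,y)$ or $(y,x)$. Hence $\nu(x)\nu(y)=\nu(x-z)\nu(y+z)$. The map $x\mapsto(x-z,z)$ is injective, so summing over $x$ proves the claim. ◇

**Theorem 1 (Amplification)** *For every ADF, every scope $S$ and all $0\le\beta'\le\beta$,*

$$\sum_{a}\frac{\pi_\beta(x_S=a)}{\pi_{\beta'}(x_S=a)}\le\Lambda.$$

**Proof:** Write $\beta'=u\beta$ with $u\in[0,1]$. For every $z$, Hölder's inequality gives

$$\sum_y\pi_\beta(y)\,e^{\beta'(f(y+z)-f(y))}=\sum_y\pi_\beta(y)^{1-u}\pi_\beta(y+z)^u\le1.\tag{2}$$

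The sum in the theorem equals $\sum_y\pi_\beta(y)/\pi_{\beta'}(y_S)$. Apply lemma 1 with $Q=\emptyset$, and then (2). ◇

So cooling can multiply the probability of a local configuration by at most $\Lambda$.

**Example 1:** Take binary variables, the scopes $\{1,i\}$ for $i\ge2$, and

$$f(x)=-x_1-2(1-x_1)\sum_{i\ge2}x_i.$$

The graph is a star, $\Lambda=2^{n-1}+n$, and the optimum is $0$. The probability $\pi_\beta(x_1=0)$ is $O(n2^{-n})$ at $\beta=\ln n$, but $1-o(1)$ at $\beta=n$. Theorem 1 is therefore sharp here up to a factor $O(n)$.

Now run one generation with $\Delta\beta_0=n$ and any polynomial $N\ge n$. With probability $1-o(1)$ the sampled points are distinct and nonzero, and only points with $x_1=1$ are selected. The fraction of the sample selected at least once tends to $(1-e^{-2})/2>1/4$. Yet $|p_1-\pi_n|_1\to2$.

This contradicts Theorem 10 of Mühlenbein (2009), which promises a small error whenever $N/4$ different points are selected. The gap is in Lemma 3 of that paper, where the selected points are treated as fresh draws from the next Boltzmann distribution.

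## 3 Convergence of FDA with finite samples

### 3.1 A sufficient sample size

Theorem 1 does not by itself control FDA. Rare configurations are estimated with large relative errors, and these errors multiply in (1). We will show that under weak selection the product of the errors is nevertheless almost a supermartingale. Lemma 1 can then be applied to the random distributions $p_t$.

**Theorem 2** *There is a constant $c_1$ with the following property. Let $f$ be any real ADF with $\max f-\min f\le\rho$, where $\rho>0$. Let $0<\epsilon<1$ and $T\ge1$. Let the schedule be fixed in advance, with $\Delta\beta_t\le\alpha(\beta_t+1/\rho)$. If*

$$N\ge c_1\Lambda\Big(\frac{nT}{\epsilon}\Big)^3\qquad\text{and}\qquad\alpha^2T\le\frac{\epsilon}{c_1n^6\ln^4N},\tag{3}$$

*then $E\,|p_T-\pi_{\beta_T}|_1\le\epsilon$.*

Appendices A and B contain the proof.

**Corollary 1** *Let $\rho\ge2$. For every $N\ge\Lambda\cdot\mathrm{poly}(n,\ln\rho,1/\epsilon)$ there is a geometric schedule of length $T=\mathrm{poly}(n,\ln\rho,1/\epsilon,\ln N)$ with the following property. For every integer-valued ADF with range at most $\rho$, a point drawn from $p_T$ is optimal with probability at least $1-2\epsilon$.*

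**Proof:** Put $\beta^*=\ln(q^n/\epsilon)$ and $\ell=\ln(e+\rho\beta^*)$. Use

$$\alpha=\frac{\epsilon}{3c_1n^6\ell\ln^4N},\qquad T=\Big\lceil\frac{2\ell}{\alpha}\Big\rceil,\qquad\beta_t=\frac{(1+\alpha)^t-1}{\rho}.\tag{4}$$

Then $\beta_T\ge\beta^*$, so $\pi_{\beta_T}$ gives mass at most $\epsilon$ to non-optimal points. The second condition in (3) holds. The first one holds as soon as $N/\ln^{12}N$ exceeds $\Lambda$ times a polynomial, and $\ln\Lambda\le n\ln q$. ◇

### 3.2 A necessary sample size

Call a schedule *adaptive* if $\Delta\beta_t$ may depend on $f$ and on all generations before $t$. For instance, it may be computed from the variance of $f$ under $p_t$.

**Theorem 3** *There is a constant $c_2$ with the following property. Take any factorization as in definition 1. Let $0<\delta<1$, let $N,T\ge1$ satisfy*

$$NT\le\frac{\delta\Lambda}{c_2n^3},$$

*and put $P=c_2(nT/\delta)^9$. Then there is an integer-valued ADF $f$ with these scopes and with range $2^{O(n^2)}$ such that every adaptive schedule satisfies the following.*

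*(a) With probability at least $1-\delta$, no optimum occurs in the first $T$ samples unless an earlier selection has picked fewer than $P\sqrt N$ different members.*

*(b) Suppose that $N\ge P^3$ and that $\Delta\beta_t\le\beta_t+1/\rho$ for all $t$, where $\rho$ bounds the range of $f$. Then with probability at least $1-\delta$, no optimum occurs in the first $T$ samples.*

For $N\ge16P^2$, part (a) covers all runs which obey Mühlenbein's requirement of $N/4$ different points. Part (b) needs no such requirement and covers the schedule (4).

The function is constructed in appendix C. Its large terms force the support of $x$ to be connected, and its smallest term prefers the empty support. Before that term becomes effective, the optimum is only one among a great many connected patterns, and it is lost.

**Corollary 2** *Let $\rho=2^{O(n^2)}$ be the range bound of theorem 3, and use the schedule (4) with $\epsilon=0.05$. Let $N^*\ge2$ be the least number such that, for all $N\ge N^*$, FDA finds an optimum of every integer-valued ADF of range at most $\rho$ with probability at least $0.9$. Then*

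$$\Lambda\,n^{-O(1)}\le N^*\le\Lambda\,n^{O(1)}.$$

**Proof:** The upper bound is corollary 1. For $N\le\Lambda$ the run draws at most $T_0=n^{O(1)}$ samples. Take $T=T_0$ and $\delta=1/2$ in theorem 3, and put $N=\lfloor\Lambda/(2c_2n^3T_0)\rfloor$. If $N\ge P^3$, part (b) gives $N^*>N$. Otherwise $\Lambda=n^{O(1)}$ and the lower bound is trivial. ◇

## 4 Results for common structures

Table 1 lists $\Lambda$, and hence $N^*$ up to polynomial factors.

| structure | $q$ | $\Lambda$ |
|---|---|---|
| $m$ disjoint blocks of size $k$ | any | $1+m(q^k-1)$ |
| chain of pairs | 2 | $1+n(n+1)/2$ |
| chain of pairs | $\ge3$ | $\Theta((q-1)^n)$ |
| tree with $l$ leaves | 2 | between $2^l$ and $(n+1)^l$ |
| chain of triples, overlap one | 2 | $\Theta(2^{n/2})$ |
| chain of triples, overlap two | 2 | $\Theta\big(((1+\sqrt5)/2)^n\big)$ |

Table 1: Number of connected patterns.

The connected sets of a chain are its intervals. A subtree is determined by its at most $l$ leaves. For triples with overlap one, we choose an interval of shared variables, and the adjacent private variables are then free. For overlap two, successive elements of a connected set differ by one or two, which gives the Fibonacci recursion.

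The second row includes every Ising chain with arbitrary integer couplings and fields, however deceptive. The fifth row is the structure of Mühlenbein's test function $f_{Iso}$. The linear sample size observed for that function does not extend to all functions with the same scopes.

For $q\ge3$ there is a simple criterion. If the largest component of $G$ has $s$ variables, then $2^s\le\Lambda\le nq^s$. So $N^*$ is polynomial if and only if the factorization splits into independent blocks of size $O(\log n)$.

Kaznatcheev et al. (2020) found a similar difference between binary and ternary chains for the length of improving paths in local search. The two classifications differ, because all binary trees have short improving paths, whereas stars are hard for FDA.

**Summary:** The clique size bounds the cost of storing the model and of estimating it once. The number of connected patterns determines the sample size needed to optimize with it.

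## 5 Conclusion and Outlook

For every RIP factorization with bounded cliques, the sample size from which FDA is guaranteed to succeed is $\Lambda$ up to polynomial factors. Our polynomial factors are large, and we have not tried to optimize them.

The lower bound uses coefficients with $O(n^2)$ bits. It does not cover samples below a fixed polynomial in $n$ and $T$, and it does not cover mutation.

Two further cases remain open. Truncation selection does not preserve factorized distributions, so our method does not apply to it. Also, a function may use only some of the edges of its factorization, as on a triangulated ring. We do not know whether the smaller graph then controls the sample size.

## A Error propagation

### A.1 A single generation

Draw $X^1,\dots,X^N$ independently from a factorized distribution $p$. Select $N$ members with probabilities proportional to a factorized weight $w$. Let $\hat p$ be their empirical distribution. We compare $p'=\operatorname{fit}(\hat p)$ with the exact update $p^s=pw/E_pw$. Fix $y$ with $p(y)>0$.

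The first lemma is a weighted form of the classical unbiasedness of (1).

**Lemma 2** *Let $S$ be a scope. Let $\hat p$ be any weighted empirical distribution of independent draws $X^i$ from $p$, with weights depending only on the $X^i_S$ and on independent randomness. Given the $X^i_S$ and the weights, the expectation of $\operatorname{fit}(\hat p)(y)$ is $\hat p(y_S)\,p(y\mid y_S)$.*

**Proof:** Make $S$ the root and reveal the sample one residual at a time. If the first $j-1$ factors of (1) are nonzero, then $\hat p(y_{C_j})>0$ by the RIP. The $j$-th factor is then a weighted mean of indicators. The weights are already known, and each indicator has conditional expectation $p(y_{B_j}\mid y_{C_j})$. Take expectations from the last factor backwards. ◇

**Lemma 3** *Let $N\ge\max(n,4)$. There is a number $A\ge1$ with $A=O(n^4\ln^2N)$ for which the following holds. Let $w=e^g$, where $g$ is an ADF with $-s\le g\le0$ on the support of $p$, and let $As^2\le1$. Then*

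$$E\,p'(y)\le e^{1/N+3As^2}\,p^s(y).$$

**Proof:** Select with weight $e^{\lambda g}$, where $0\le\lambda\le1$, and let $\Psi(\lambda)=E\,p'(y)$. Lemma 2 gives $\Psi(0)=p(y)$.

*First derivative.* If member $i$ is selected $N_i$ times, then

$$\Psi'(0)=E\Big[p'(y)\sum_i(N_i-1)g(X^i)\Big],$$

where the $N_i$ are independent of the sample. This expression is linear in $g$ and vanishes for constants. So consider a function $g$ of one scope $S$ with $E_pg=0$. By lemma 2 we may replace $p'(y)$ with

$$p(y\mid y_S)\,\frac1N\sum_lN_l\,1\{X^l_S=y_S\}.$$

Only the terms with $l=i$ contribute, and $E[N_i(N_i-1)]=1-1/N$. For every ADF $g$ we therefore have

$$\Psi'(0)=(1-1/N)\,p(y)\,(g(y)-E_pg).\tag{5}$$

*Second derivative.* We show that $|\Psi''|\le As^2\Psi$. Fix the sample. The selected indices $I_1,\dots,I_N$ are independent with law $\omega(i)\propto e^{\lambda g(X^i)}$. Put $F=p'(y)$ and $\Phi(\lambda)=EF$. It suffices to prove $|\Phi''|\le As^2\Phi$.

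Consider the list of the $2m$ index sets $J=\{i:X^i_U=y_U\}$, where $U$ runs through all $S_j$ and $C_j$. Let $N(J)$ count the draws in $J$. Then $F$ is a product of factors $N(J)^{\pm1}$, and it is zero exactly when some $N(J)$ is zero. If some $J$ is empty, then $\Phi\equiv0$. Otherwise $\Phi\ge N^{-3n}$. Indeed, $\omega\ge N^{-2}$, and $m$ prescribed draws ensure $F\ge N^{-m}$.

Let $\gamma(i)=g(X^i)-E_\omega g$, so that $|\gamma|\le s$. Take two further independent draws $I_1',I_2'$. Define $F^{10},F^{01},F^{11}$ by substituting them for $I_1$, for $I_2$, and for both. Differentiating twice and inserting terms of mean zero gives

$$\begin{aligned}\Phi''={}&N(N-1)\,E\big[(F-F^{10}-F^{01}+F^{11})\,\gamma(I_1)\gamma(I_2)\big]\\&+N\,E\big[(F-F^{10})(\gamma(I_1)^2-E_\omega\gamma^2)\big].\end{aligned}\tag{6}$$

Let $N_0(J)$ count only the draws $I_3,\dots,I_N$. Put

$$u(i)=\sum_{J\ni i}\frac1{N_0(J)+1},\qquad U_a=u(I_a)+u(I_a')\quad(a=1,2).$$

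With $F_{\max}$ the largest of the four values of $F$, we claim

$$|F-F^{10}|\le2U_1F_{\max},\qquad|F-F^{10}-F^{01}+F^{11}|\le6U_1U_2F_{\max}.\tag{7}$$

The first bound is trivial if $U_1\ge1$. If $U_1<1$, every set containing $I_1$ or $I_1'$ has $N_0\ge1$. The substitution then does not affect whether $F$ vanishes. It changes $\ln F$ by at most $2U_1$, since $\ln(1+1/N_0)\le2/(N_0+1)$.

The same argument applies to each single substitution. So the second difference is at most $4\min(U_1,U_2)F_{\max}$, which proves the second bound if $\max(U_1,U_2)\ge1$.

Otherwise the four values are all zero or all positive. In the latter case let $\psi$ be the bilinear interpolation of their logarithms on the unit square. Then $|\partial_a\psi|\le2U_a$. Only sets $J$ meeting both $\{I_1,I_1'\}$ and $\{I_2,I_2'\}$ contribute to $\partial_1\partial_2\psi$. Each contributes in absolute value at most

$$\ln\frac{(N_0+1)^2}{N_0(N_0+2)}\le\frac2{(N_0+1)^2}.$$

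Hence $|\partial_1\partial_2\psi|\le2U_1U_2$ and $|\partial_1\partial_2e^\psi|\le6U_1U_2F_{\max}$. This proves (7).

Exchanging $I_a$ and $I_a'$ leaves $U_1,U_2$ unchanged. Thus (6) and (7) give

$$|\Phi''|=O(s^2)\,\big(N^2E[U_1U_2F]+N\,E[U_1F]\big).\tag{8}$$

Put $R=120\,n\ln N$. Let $\mathcal G$ be the event that $N_0(J)+1\ge N\omega(J)/R$ for all $J$. Only sets with $N\omega(J)>R$ can violate this. Chernoff's bound therefore gives

$$\Pr(\mathcal G^c)\le2ne^{-R/16}\le N^{-3n-2}\le\Phi/N^2.$$

Since $F\le1$ and $U_a\le4n$, the event $\mathcal G^c$ contributes $O(n^2\Phi)$ to the bracket in (8).

On $\mathcal G$, the average of $U_a$ over $I_a'$ is at most

$$V_a=\frac{2nR}N+\sum_{J\ni I_a}\frac2{N(J)}.$$

This expression is defined for all $a\le N$, and $\sum_aV_a\le2nR+4n$. The function $F$ is symmetric in the draws. Hence $E[V_1F]=O(nR/N)\Phi$ and $E[V_1V_2F]=O(n^2R^2/N^2)\Phi$. By (8), $|\Phi''|=O(n^2R^2s^2)\Phi$, as required.

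*Conclusion.* Taylor's formula and (5) give $\max\Psi\le2p(y)+\frac12\max\Psi$, so $\max\Psi\le4p(y)$. A second application gives

$$\Psi(1)\le p(y)\exp\big(g(y)-E_pg+1/N+2As^2\big).$$

Finally $E_pe^{g-E_pg}\le e^{s^2}$, so $p^s(y)\ge p(y)\exp(g(y)-E_pg-s^2)$. ◇

**Lemma 4** *Let $0\le w\le1$, $0<\eta\le1$ and $\theta=\min_j(pw)(y_{S_j})>0$. Except with probability $O(n^3/(N\theta\eta^2))$,*

$$\sum_iw(X^i)\ge e^{-\eta}N\,E_pw\qquad\text{and}\qquad p'(y)\ge e^{-\eta}p^s(y).$$

**Proof:** Use the $2m$ sets $J$ of the previous proof. One of them is the whole sample, because $C_1=\emptyset$. The total weight of each $J$ has mean at least $N\theta$ and variance at most its mean. By Chebyshev's inequality all these weights are within a factor $e^{\pm\eta/(6m)}$ of their means, except with the stated probability.

Given such a sample, each $N(J)$ is binomial with mean at least $N\theta/2$, so the same estimate applies to it. Each frequency $N(J)/N$ is then within a factor $e^{\pm\eta/(2m)}$ of the corresponding marginal of $p^s$. Now use (1) and $\operatorname{fit}(p^s)=p^s$. ◇

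### A.2 Many generations

Let $\sigma\le T$ be a stopping time such that the event $t<\sigma$ is decided before sample $t$ is drawn. For $t<\sigma$, let $w_t$ be a factorized weight with values in $[0,1]$ and $E_{p_t}w_t>0$, also decided before sample $t$. Selection is proportional to $w_t$ whenever some member has positive weight. Put $W_t=\prod_{u<t}w_u$.

Call generation $t$ *deficient* if $\sum_iw_t(X^i)<e^{-1/T}N\,E_{p_t}w_t$. Define the accumulated error by $M_0\equiv1$ and

$$M_{t+1}(x)=M_t(x)\,\frac{p_{t+1}(x)}{p_t^s(x)}\qquad(t<\sigma).$$

Here we set $M_{t+1}(x)=0$ if $p_t^s(x)=0$ or if the generation is deficient. After time $\sigma$, $M$ stays constant. Related martingales are used for neutral bits of univariate algorithms (Doerr and Zheng, 2020) and for particle methods (Del Moral, 2004).

If a generation is not deficient, all selected members lie in the support of $p_t^s$. By (1), so does the support of $p_{t+1}$. Induction gives

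$$M_t\equiv0\quad\text{or}\quad p_t\propto W_tM_t\qquad(t\le\sigma).\tag{9}$$

**Lemma 5** *Fix a point $y$, a set $Q$, numbers $a_t(z)\ge0$, $b>0$ and $0<\eta\le1$. Suppose that for $t<\sigma$:*

1. *$E[M_{t+1}(x)\mid\text{past}]\le e^{1/T}M_t(x)$ for all $x$;*
2. *$(p_tw_t)(y_Q)\ge b$;*
3. *$W_{t+1}(y)>0$, and $W_{t+1}(y+z)\le a_t(z)W_{t+1}(y)$ for all $z\in\mathcal Z_Q$.*

*Then*

$$\Pr\Big(\min_tM_t(y)<e^{-\eta}\Big)=O\Big(\frac{n^3T^2}{bN\eta^2}\sum_{t<T}\sum_{z\in\mathcal Z_Q}a_t(z)\Big).$$

**Proof:** Say that a *drop* occurs at $t$ if $M_{t+1}(y)<e^{-\eta/T}M_t(y)$. Suppose that $t<\sigma$ and no drop has occurred earlier. Then $M_t(y)\ge1/e$. Lemma 1 for $\nu=p_tw_t$, together with (9), shows that every scope $S$ satisfies

$$\frac1{(p_tw_t)(y_S)}\le\frac eb\sum_{z\in\mathcal Z_Q}a_t(z)M_t(y+z).$$

Apply lemma 4 with $\eta/T$ in place of $\eta$. The conditional probability of a drop at $t$ is at most $O(n^3T^2/(N\eta^2))$ times the right side. Condition 1 gives $EM_t(y+z)\le e$. Take expectations and sum over the time of the first drop. ◇

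## B Proof of theorem 2

Let $x^*$ be an optimum, and put

$$d=f(x^*)-f,\qquad w_t=e^{-\Delta\beta_td},\qquad\eta=\epsilon/16,\qquad s=3\alpha n\ln N.$$

Let $\sigma$ be the first $t<T$ at which $\Delta\beta_td>s$ somewhere on the support of $p_t$. If there is no such $t$, let $\sigma=T$.

For large $c_1$, condition (3) gives $1/N+3As^2\le\eta/T$, and in particular $s\le1$. By lemma 3, $e^{-\eta t/T}M_t(x)$ is a supermartingale for every $x$. Lemma 5 therefore applies to every $y$, with

$$Q=\emptyset,\qquad b=1/e,\qquad a_t(z)=e^{\beta_{t+1}(f(y+z)-f(y))}.$$

For $y=x^*$ we have $a_t(z)\le1$. By (2), the average of $a_t(z)$ over $y\sim\pi:=\pi_{\beta_T}$ is also at most one. Hence (3) gives

$$\Pr\Big(\min_tM_t(x^*)<e^{-\eta}\Big)\le\eta,\qquad\sum_y\pi(y)\Pr\big(M_T(y)<e^{-\eta}\big)\le\eta.\tag{10}$$

We next show that the process is rarely stopped. By (10) and the maximal inequality for nonnegative supermartingales, with probability at least $1-2\eta$ we have for all $t$

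$$M_t(x^*)\ge1/e,\qquad\sum_xM_t(x)\le eq^n/\eta.$$

Assume this, and suppose $t=\sigma<T$. Every $y$ in the support of $p_t$ has $p_t(y)\ge N^{-n}$. For $t=0$ this holds because $N\ge q$. By (9),

$$N^{-n}\le\frac{p_t(y)}{p_t(x^*)}\le e^{-\beta_td(y)}\,\frac{e^2q^n}\eta.$$

It follows that $\beta_td(y)+1\le3n\ln N$. Thus $\Delta\beta_td(y)\le\alpha(\beta_td(y)+1)\le s$, which contradicts $t=\sigma$. So $\Pr(\sigma<T)\le2\eta$.

If $\sigma=T$, then (9) implies

$$|p_T-\pi|_1\le2\sum_y\pi(y)\,|M_T(y)-1|.$$

This also holds if $M_T\equiv0$. Since $|M-1|=(M-1)+2(1-M)^+$,

$$E|M_T(y)-1|\le(e^\eta-1)+2\eta+2\Pr\big(M_T(y)<e^{-\eta}\big).$$

By (10), the average of this over $y\sim\pi$ is at most $6\eta$. Altogether $E|p_T-\pi|_1\le12\eta+4\eta=\epsilon$. ◇

## C Proof of theorem 3

We first fix a large constant $c$ and then take $c_2$ much larger. Put

$$L=cn^2NT/\delta,\qquad K=\lceil c(NT/\delta)^2\rceil,\qquad\mu=P\sqrt N.$$

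### C.1 Construction of the function

Order the variables by the first scope which contains them. By the RIP, all earlier neighbors of a variable lie in that scope, so they are pairwise adjacent. For every choice of the root this gives:

(∗) Deleting the last variable of a connected set leaves a connected or empty set.

*Reduction of the graph.* Some component of $G$ carries at least $\Lambda/n\ge L$ connected patterns. By (∗), its initial segments are connected, and each new variable multiplies the number of patterns by at most $q$. Choose an initial segment $V'$ whose number $\Lambda'$ of patterns satisfies $L\le\Lambda'\le qL$.

Our function will depend only on $V'$. Each variable of $V'$ is sampled conditionally on variables of $V'$ only. These coordinates therefore perform FDA with the scopes $S_j\cap V'$ for which $B_j$ meets $V'$. From now on we discard the other variables and use $n$ only as an upper bound.

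*Choice of the root.* For a connected set $U$, let $\lambda(U)$ count the nonzero connected patterns supported in $U$. If $U_1$ and $U_2$ are disjoint, then

$$\lambda(U_1)\lambda(U_2)\le n^4\Lambda'.$$

To see this, choose $v_a\in U_a$ in the support of at least $\lambda(U_a)/n$ of these patterns, and fix a path from $v_1$ to $v_2$. Let $z_1,z_2$ be such patterns containing $v_1,v_2$ respectively. Take the last path vertex in the support of $z_1$ and the next path vertex in the support of $z_2$. In $z_1+z_2$, set all vertices between them to 1. The result is a connected pattern. Together with the two path vertices it determines $(z_1,z_2)$, which proves the inequality.

Hence the connected sets with $\lambda(U)>n^2\sqrt{\Lambda'}$ intersect pairwise. The scopes meeting a connected set form a subtree of the junction tree, and pairwise intersecting subtrees have a common node. So some scope $Q$ meets all these sets. None of them is a component of $G-Q$, and therefore

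$$|\mathcal Z_Q|\le2n^3\sqrt{\Lambda'}.\tag{11}$$

*The function.* Make $Q$ the root. Call the other variables $x_1,\dots,x_r$ in the resulting order. Define penalties with values in $\{0,1\}$ as follows.

- For $i\le r$, $\phi_i(x)=1$ if $x_i\ne0$ and all earlier neighbors of $x_i$ are zero.
- $\phi_{r+1}(x)=1$ if $x_Q\ne0$.

Each penalty is a function of one scope. Put

$$f=-\sum_{i=1}^{r+1}K^{r+1-i}\phi_i.$$

Its range lies between $K^r$ and $2K^r$. This is $2^{O(n^2)}$, because $NT/\delta\le q^n$.

For $0\le h\le r$ let

$$Y_h=\{x:\phi_1(x)=\dots=\phi_h(x)=0\},\qquad Y_h'=\{x\in Y_h:x_Q=(1,\dots,1)\}.$$

By induction along the order, $0$ is the only point of $Y_r$ with $x_Q=0$. So $0$ is the unique optimum. Moreover,

$$|Y_h|\le q^{k+1}|Y'_{h+1}|\quad(h<r),\qquad|Y_r'|\ge\frac{\Lambda'-1}{n^2q^k}.\tag{12}$$

For the first bound, overwrite $x_Q$ by ones and $x_{h+1}$ by zero.

For the second, choose a vertex in the support of at least $(\Lambda'-1)/n$ connected patterns, and a path from it to $Q$. In each of these patterns, set to 1 all of $Q$ and all path vertices after the last one in the support. The result is connected, so it lies in $Y_r'$ by (∗). Each result arises at most $nq^k$ times. In particular $|Y_r'|>1$, so $r\ge1$.

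### C.2 Rounded selection

Let $h_t$ be the largest $i\in\{1,\dots,r+1\}$ with $\Delta\beta_tK^{r+1-i}\ge\sqrt K$, or zero if there is none. *Rounded selection* keeps the members for which $(\phi_1,\dots,\phi_{h_t})$ is lexicographically smallest. It selects among them with weights $\exp(-\Delta\beta_tK^{r-h_t}\phi_{h_t+1})$, where $\phi_{r+2}=0$.

The Boltzmann weight of a discarded member is at most $e^{-\sqrt K/2}$ times that of a kept member. The neglected penalties change an exponent by at most $2/\sqrt K$. So the true and the rounded process can be coupled to agree for $T$ generations, except with probability

$$NT\big(Ne^{-\sqrt K/2}+2/\sqrt K\big)\le\delta/5.$$

We study the rounded process. Put

$$\Gamma=\frac{15n}\delta,\qquad b_0=\frac1{2e\Gamma q^{k+1}},\qquad b=\frac{b_0\mu}{2N}.$$

For $h_t<r$ let

$$w_t=1_{Y_{h_t}}\exp(-\Delta\beta_tK^{r-h_t}\phi_{h_t+1}).$$

Let $\sigma$ be the first $t<T$ at which one of the following holds, and $\sigma=T$ if there is none.

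- (S1) $h_t\ge r$.
- (S2) $h_t<r$ and $p_t(Y_{h_t})<\mu/(2N)$.
- (S3) $h_t<r$ and the mass of $p_tw_t$ on $\{x_Q=(1,\dots,1)\}$ is less than $b$.

We verify condition 1 of lemma 5. Let $t<\sigma$ and $p_t^s(x)>0$. Let $S$ be a scope containing the variables of $\phi_{h_t+1}$. Given which members lie in $Y_{h_t}$, these members are independent draws from the factorized distribution $p_t(\cdot\mid Y_{h_t})$. Their weights, and whether the generation is deficient, depend only on their $S$-coordinates. Lemma 2 gives

$$\begin{aligned}E[p_{t+1}(x);\text{ not deficient}]&=p_t^s(x\mid x_S)\;E\Big[\frac{\sum_iw_t(X^i)1\{X^i_S=x_S\}}{\sum_iw_t(X^i)};\text{ not deficient}\Big]\\&\le e^{1/T}p_t^s(x).\end{aligned}$$

This is condition 1. No bound on $\Delta\beta_t$ was needed.

### C.3 The competitors of the optimum survive

For $1\le h\le r$, let $\sigma_h$ be the minimum of $\sigma$ and the first $t$ with $h_t\ge h$. Note that $\sigma_r=\sigma$. Let $\mathcal E$ be the event that both of the following hold.

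- For every $1\le h\le r$, at least half of the points $y\in Y_h'$ satisfy $M_t(y)\ge1/e$ for all $t\le\sigma_h$.
- For every $0\le h<r$ and every $t$, we have $\sum_{x\in Y_h}M_t(x)\le\Gamma|Y_h|$.

By the maximal inequality, the second property fails with probability at most $en/\Gamma\le\delta/5$.

For the first, let $y\in Y_h'$ and $t<\sigma_h$. Then $W_{t+1}(y)=1$, while $W_{t+1}\le1$ everywhere. Condition 2 of lemma 5 holds because (S3) has not occurred. So the lemma applies with stopping time $\sigma_h$, with $\eta=1$ and with $a_t(z)=1$. Use Markov's inequality, a union bound over $h$, and (11). The first property fails with probability

$$O\Big(\frac{n^4T^3|\mathcal Z_Q|}{bN}\Big)=O\Big(\frac{n^9T^{7/2}}{\delta^{3/2}P}\Big)\le\delta/5.$$

Assume $\mathcal E$, let $t\le\sigma$, and put $H=\max_{u<t}h_u$, with $H=0$ for $t=0$. Then $H<r$ and $M_t\not\equiv0$. By (9), $p_t$ is supported on $Y_H$. If $H\le h<r$, then $t\le\sigma_{h+1}$ and $W_t=1$ on $Y'_{h+1}$. Thus (9) and (12) give

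$$p_t(Y'_{h+1})\ge b_0\,p_t(Y_h)\qquad(H\le h<r).\tag{13}$$

Likewise $\sum_xW_t(x)M_t(x)\ge|Y_r'|/(2e)$, and so

$$p_t(0)\le\frac{2e\,M_t(0)}{|Y_r'|}.\tag{14}$$

### C.4 The optimum is lost

Whether (14) holds is decided before sample $t$ is drawn, and $EM_t(0)\le e$. The probability that $\mathcal E$ holds and $0$ occurs in a sample $t\le\min(\sigma,T-1)$ is therefore at most

$$2e^2NT/|Y_r'|\le\delta/5,$$

by (12) and the choice of $L$.

Assume now that $\mathcal E$ holds and that $0$ occurs in none of these samples. If $\sigma=T$, we are done. Otherwise let $t=\sigma$.

If neither (S1) nor (S2) held, then (13) with $h=\max(H,h_t)$ would give $p_t(Y'_{h+1})\ge b$. Since $w_t=1$ on $Y'_{h+1}$, condition (S3) would fail too. Hence (S1) or (S2) holds.

Observe that the optimum is lost forever once all selected members incur a common penalty. Indeed, the zero configuration on the scope of that penalty then has probability zero in every later generation.

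In case (S1), the kept members share the vector $(\phi_1,\dots,\phi_r)$. If it is nonzero, they incur a common penalty. If it is zero, they lie in $Y_r\setminus\{0\}$ and all incur $\phi_{r+1}$. In both cases the optimum is lost.

In case (S2), Chebyshev's inequality shows that fewer than $\mu$ members lie in $Y_{h_t}$, except with probability $2/\mu\le\delta/5$. If there is such a member, fewer than $\mu$ different members are selected. If there is none, the kept members incur a common penalty and the optimum is lost.

We have excluded five events, each of probability at most $\delta/5$. This proves (a).

For (b) we show that (S2) cannot occur on $\mathcal E$. For $u<t$ we have $h_u\le H$, hence $\Delta\beta_u<K^{H-r+1/2}$. Also $1/\rho\le K^{-r}$. Therefore

$$\Delta\beta_t\le\beta_t+1/\rho\le(T+1)K^{H-r+1/2}<K^{H-r+3/2},$$

which means $h_t\le H+1$. Since $N\ge P^3$, inequality (13) gives

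$$p_t(Y_{h_t})\ge p_t(Y'_{H+1})\ge b_0\ge P^{-1/2}\ge\mu/N.$$

Only case (S1) remains, and there the optimum is lost. ◇

## References

Björklund, A., Husfeldt, T., Kaski, P., and Koivisto, M. (2012). The traveling salesman problem in bounded degree graphs. *ACM Transactions on Algorithms*, 8(2).

Dasgupta, S. (1997). The sample complexity of learning fixed structure Bayesian networks. *Machine Learning*, 29:165–180.

Del Moral, P. (2004). *Feynman-Kac Formulae*. Springer, New York.

Doerr, B. and Krejca, M. S. (2023). Bivariate estimation-of-distribution algorithms can find an exponential number of optima. arXiv:2310.04042.

Doerr, B. and Zheng, W. (2020). Sharp bounds for genetic drift in estimation of distribution algorithms. *IEEE Transactions on Evolutionary Computation*, 24(6). arXiv:1910.14389.

Gao, Y. and Culberson, J. (2005). Space complexity of estimation of distribution algorithms. *Evolutionary Computation*, 13(1):125–143.

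Houdayer, J. (2001). A cluster Monte Carlo algorithm for 2-dimensional spin glasses. *European Physical Journal B*, 22:479–484.

Kaznatcheev, A., Cohen, D., and Jeavons, P. (2020). Representing fitness landscapes by valued constraints to understand the complexity of local search. *Journal of Artificial Intelligence Research*, 69:1077–1102.

Krejca, M. S. and Witt, C. (2018). Theory of estimation-of-distribution algorithms. arXiv:1806.05392.

Lauritzen, S. L. (1996). *Graphical Models*. Clarendon Press, Oxford.

Lehre, P. K. and Nguyen, P. T. H. (2019). On the limitations of the univariate marginal distribution algorithm to deception and where bivariate EDAs might help. arXiv:1907.12438.

Mühlenbein, H. (2009). Convergence theorems of estimation of distribution algorithms. Manuscript, Fraunhofer IAIS.

Mühlenbein, H., Mahnig, T., and Ochoa, A. (1999). Schemata, distributions and graphical models in evolutionary optimization. *Journal of Heuristics*, 5(2).

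Santana, R. (2017). Gray-box optimization and factorized distribution algorithms: where two worlds collide. arXiv:1707.03093.

Tinós, R., Whitley, D., and Chicano, F. (2015). Partition crossover for pseudo-Boolean optimization. In *Foundations of Genetic Algorithms XIII*. ACM.

van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Communications in Mathematical Physics*, 152:161–166.

Wright, A. H. and Pulavarty, S. (2005). On the convergence of an estimation of distribution algorithm based on linkage discovery and factorization. In *Proceedings of GECCO 2005*, pages 695–702. ACM.

Yu, T.-L., Chang, C.-H., and Chen, Y.-p. (2025). Working principles of model-based genetic algorithms in PAC framework: a theory of problem decomposition. arXiv:2501.10777.
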